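# A Short Analysis of the Memory Mechanism for Growing Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy [DMNS06] limits what an analyst can learn about any one row of a database. The median mechanism [RR10] answers exponentially many queries under this constraint, and Kim's memory mechanism [Kim17] extends it to a database that grows over $K$ phases. Kim's main theorem says that accuracy is maintained while the privacy parameter grows only by the harmonic number $H_K$.

We give a short, self-contained proof of this theorem for the same mechanism. The main difficulty is to account for the many queries that the mechanism declares easy. We show in one line that the privacy loss of an easy query is at most proportional to the probability that it would have been hard, and Markov's inequality then bounds the total. The same argument proves Kim's theorem on sequential composition. The printed theorem is false for some extreme parameter values, so we state explicit hypotheses and give counterexamples showing that such hypotheses are needed.

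## 1 Introduction

### 1.1 Differential Privacy

The United States Census Bureau used differential privacy to protect the tables it published from the 2020 census. A census is a snapshot, but hospitals and businesses keep receiving records while their data is being studied. They need a mechanism that stays accurate on the current data (*utility*), and whose whole history of answers depends little on any one record (*privacy*).

### 1.2 The Median and Memory Mechanisms

The median mechanism of Roth and Roughgarden [RR10] keeps a set $C$ of small candidate databases. A noisy test decides whether most candidates already answer a query well. If they do, the query is *easy* and receives their median answer. Otherwise it is *hard*: it receives a noisy true answer, and the candidates that disagree are discarded. Hard queries are rare because each one shrinks $C$ by a constant factor.

Kim [Kim17] considers two extensions to growing data. *Sequential composition* restarts the median mechanism whenever a batch of rows arrives. The *memory mechanism* keeps the surviving candidates and extends them to describe the new batch. Cummings, Krehbiel, Lai and Tantipongpipat [CKLT18] later handled unbounded growth with a different mechanism, which also pays for a growing allowance of hard queries at a falling price.

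### 1.3 Earlier Analyses of Easy Queries

Announcing that a query is easy leaks information, and there may be exponentially many such announcements. The textbook sparse vector argument [DNR+09, DR14] pays for all of them by shifting one shared noisy threshold. It does not apply to these mechanisms, which draw a fresh threshold for every query.

The proof in [RR10] sorts thresholds into good and bad ones. It bounds the number of bad thresholds in two cases, using their geometric distribution and Chernoff bounds, and it estimates the loss at good thresholds separately. Kim reproduces this proof and sketches an adaptation to several phases. Hardt and Rothblum [HR10] dispense with random thresholds by counting rounds whose noise is borderline, and Kaplan, Mansour and Stemmer [KMS21] develop a weighted form of that count.

The closest work, and the simplest earlier method we know for such mechanisms, is the target-charging technique of Cohen and Lyu [CL23]. It decomposes each round into a mixture of a data-independent branch and a private branch. It then simulates the interaction with hidden coins that choose the branches, bounds the number of private branches, and applies a composition theorem. Liu et al. [LCC+26] recast this using stochastic domination and a stopped auxiliary interaction, keeping the decomposition and the composition step. Both analyses use a common privacy parameter for all tests, whereas the memory mechanism changes its parameter in each phase.

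### 1.4 Our Results

1. We prove the main theorem of [Kim17], Theorem 5.1 there, against adaptive analysts (Theorem 3.1). The privacy proof consists of one inequality for a single query, a harmonic sum, and Markov's inequality. It needs no good or borderline rounds, mixture decomposition, auxiliary interaction, or composition theorem.

2. The same proof gives the sequential composition theorem of [Kim17], without its upper bound on $K$ (Corollary 4.1).

3. We show that the printed theorem cannot hold for all $\alpha,\epsilon>0$, and that an undefined parameter in its failure probability must be read with care (Proposition 5.1).

The simplification lies in the privacy analysis. Our utility analysis is a condensed form of the one in [RR10, Kim17]. The idea of charging easy queries to hard ones is due to [RR10], and our inequality (3.1) is a likelihood-ratio counterpart of the "NotPrior" lemma of [CL23]. The plan of bounding privacy loss by a sum of conditional probabilities, and then bounding the tail of that sum, comes from the set cover analysis of Gupta, Ligett, McSherry, Roth and Talwar [GLM+10].

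Section 2 fixes definitions. Section 3 contains the whole proof of the main theorem. Section 4 treats sequential composition, and Section 5 examines the hypotheses.

## 2 Preliminaries

Let $X$ be a finite data universe and let $H_K=\sum_{j=1}^K 1/j$. For a predicate $f:X\to\{0,1\}$ and a database $D$, the value $f(D)$ is the fraction of rows of $D$ that satisfy $f$.

The input is a sequence of batches $D_1,\dots,D_K$ of public sizes. During phase $j$, the current database $D$ is the concatenation of the first $j$ batches. Two inputs are *neighbors* if they differ in one row of one batch. The analyst may choose each query after seeing all earlier answers.

**Definition 2.1.** A mechanism is $(\alpha,\tau)$-*differentially private* if, for every analyst and every pair of neighbors, the two distributions $P,Q$ of the analyst's view satisfy $P(E)\le e^\alpha Q(E)+\tau$ for every event $E$.

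**Definition 2.2.** A mechanism with query budget $k$ is $(\epsilon,\delta)$-*useful* if, for every input and analyst, with probability at least $1-\delta$ it answers the first $k$ queries of every phase, each to within $\epsilon$ of its value on the current database.

The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. Hence $\Pr[|\mathrm{Lap}(b)|>s]=e^{-s/b}$, and shifting the distribution by $s$ changes its density by a factor of at most $e^{|s|/b}$. Apart from Markov's inequality, we use one outside result.

**Theorem 2.3** (Hoeffding [Hoe63])**.** The average of $m$ independent random variables with values in $[0,1]$ differs from its expectation by more than $s$ with probability at most $2e^{-2ms^2}$.

## 3 The Memory Mechanism

### 3.1 Mechanism

We assume $k,|X|\ge2$, $0<\epsilon<1$ and $0<\alpha<2k$, so that Kim's parameters are defined and positive:

$$
m=\left\lceil\frac{160000\ln(Kk)\ln\frac1\epsilon}{\epsilon^2}\right\rceil,\qquad
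\alpha'=\frac{\alpha}{720m\ln|X|},\qquad
n_{\min}=\frac{30\ln\frac{2k}{\alpha}\log_2k}{\epsilon\alpha'}.
$$

A candidate in phase $j$ is a tuple $S=(S_1,\dots,S_j)$ of blocks in $X^m$. Its answer to $f$ is
$$f^C(S)=\sum_{\ell\le j}\frac{|D_\ell|}{|D|}f(S_\ell).$$

**Algorithm 1** (The memory mechanism [Kim17])**.** Initially $C$ contains only the empty tuple, and $h=0$.

- When batch $j\le K$ arrives, with at least $n_{\min}$ rows:
  - Append it to $D$ and replace $C$ by $C\times X^m$.
  - Set $\alpha'_j=\alpha'/j$ and $\gamma_j=\frac{4}{\alpha'_j\epsilon|D|}\ln\frac{2kj}{\alpha}$.
- When a query arrives in phase $j$, refuse it if $k$ queries have been answered in this phase, if $h\ge20jm\log|X|$, or if $C$ is empty. Otherwise call it $f_i$, numbering the answered queries consecutively across phases, and proceed as follows:
  - Set $r_i=\frac1{|C|}\sum_{S\in C}e^{-|f_i(D)-f_i^C(S)|/\epsilon}$.
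  - Independently draw $Y_i\sim\mathrm{Lap}\big(\frac{2}{\epsilon|D|\alpha'_j}\big)$ and $Z_i\sim\mathrm{Lap}\big(\frac1{|D|\alpha'_j}\big)$.
  - Set $t_i=\frac34+\xi\gamma_j$, where $\xi\in\{0,\dots,\lfloor 3/(20\gamma_j)\rfloor\}$ is drawn with probability proportional to $2^{-\xi}$.
  - If $r_i+Y_i\ge t_i$, the query is easy ($d_i=0$). Output $a_i=\operatorname{median}\{f_i^C(S):S\in C\}$.
  - Otherwise it is hard ($d_i=1$). Output $a_i=f_i(D)+Z_i$, increment $h$, and delete from $C$ every $S$ with $|f_i^C(S)-a_i|>\epsilon/50$.

We have made explicit the rounding and the refusal when $C$ is empty, where $r_i$ would be undefined. The logarithm in the limit on $h$ may have base $e$ or $2$.

**Theorem 3.1.** Suppose $\epsilon\le9/10$ and $\alpha'\le1$, and let every batch have at least $n\ge n_{\min}$ rows. Then the memory mechanism is $(H_K\alpha,\tau)$-differentially private, even if the bits $d_i$ are released, and $(\epsilon,2K\delta)$-useful, where
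$$\tau=|X|^{-20m},\qquad \delta=k\exp(-\epsilon n\alpha'/200).$$

Here $m>14400$, so the hypothesis $\alpha'\le1$ holds whenever $\alpha\le7\cdot10^6$.

For comparison, Theorem 5.1 of [Kim17] asserts $(H_K\alpha,K\tau_0)$-privacy and $(\epsilon,2K\delta_0)$-utility, where for some constants $c_\tau,c_\delta>0$,
$$
\tau_0=\exp\Big(-\frac{c_\tau\ln k\ln\frac1\epsilon\ln|X|}{\epsilon^2}\Big),\qquad
\delta_0=k\exp\Big(-\frac{c_\delta n\alpha\epsilon^3}{\ln k\ln\frac1\epsilon\ln|X|}\Big).
$$
We have $\tau\le\tau_0$ with $c_\tau=3.2\cdot10^6$, and we save the factor $K$. Kim's statement does not define $n$, and it can be read in two ways.

- Kim's proof (Lemma 5.2 there) takes $\delta_0=k^{1-c\ln(2k/\alpha)}$ for a constant $c>0$. This corresponds to setting $n$ to the size threshold for a single phase. Theorem 3.1 gives this bound for every $K$, since $n\ge n_{\min}$ implies $\delta\le k^{1-\frac15\ln(2k/\alpha)}$.
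- If $n$ means the batch size, then our $\delta$ has the form of $\delta_0$ with $\ln(Kk)$ in place of $\ln k$. This affects only the constant when $K$ is polynomial in $k$. For unrestricted $K$, the version with $\ln k$ is false (Proposition 5.1).

### 3.2 Utility Analysis

Say that query $i$ has *small noise* if $|Y_i|\le1/100$ and $|Z_i|\le\epsilon/100$. Lemma 3.2 shows that such a query is answered accurately, and Lemma 3.3 shows that small noise prevents early refusals.

**Lemma 3.2.** A query with small noise is answered to within $\epsilon$. If it is hard, at most an $e^{-0.06}$ fraction of $C$ survives it.

*Proof.* Note that $3/4\le t_i\le9/10$. If the query is easy, then $r_i\ge0.74>(1+e^{-1})/2$. So more than half of the candidates answer within $\epsilon$ of $f_i(D)$, and therefore the median does too.

If it is hard, its error is at most $\epsilon/100$, and $r_i<0.91$. Each survivor answers within $3\epsilon/100$ of $f_i(D)$, so it contributes at least $e^{-0.03}$ to the sum defining $r_i$. The surviving fraction is thus at most $0.91e^{0.03}\le e^{-0.06}$. □

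**Lemma 3.3.** In a run where every answered query has small noise, $C\neq\emptyset$ and $h<20jm\ln|X|$ throughout each phase $j$.

*Proof.* Fix the run, and with it the at most $Kk$ answered queries. By Theorem 2.3, a sample of $m$ independent uniform rows of $D_\ell$ differs from $D_\ell$ by more than $\epsilon/100$ on one of these queries with probability at most
$$2Kk\,(Kk)^{-32\ln(1/\epsilon)}\le2(Kk)^{-2}<1.$$
So some block $S_\ell^*$ is within $\epsilon/100$ of $D_\ell$ on all of them.

By averaging, $(S_1^*,\dots,S_j^*)$ answers every query of phase $j$ within $\epsilon/100$ of $f_i(D)$, and every hard one within $\epsilon/50$ of $a_i$. These candidates are therefore never deleted. Each batch multiplies $|C|$ by $|X|^m$, so Lemma 3.2 gives
$$1\le|C|\le|X|^{jm}e^{-0.06h}.$$
Hence $h\le jm\ln|X|/0.06<20jm\ln|X|$. □

*Proof of utility in Theorem 3.1.* In every phase $|D|\alpha'_j\ge n\alpha'$. Given the past, a query therefore fails to have small noise with probability at most
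$$e^{-\epsilon n\alpha'/200}+e^{-\epsilon n\alpha'/100}\le2\delta/k.$$
Take a union bound over at most $Kk$ queries and apply the two lemmas. □

### 3.3 Privacy Analysis

Fix two neighboring inputs and an analyst, who may be taken to be deterministic by conditioning on the analyst's coins. Record query $i$ as $\perp$ if it is easy and as $a_i$ if it is hard. The first $i-1$ records determine the phase, the set $C$, any refusals, the query $f_i$, and its median answer. The sequence of records thus determines the analyst's view.

Given the first $i-1$ records, define the following quantities.

- $p_i$ and $q_i$ are the probabilities that query $i$ is hard under the first and second input.
- $w_i=1/j$, where $j$ is the phase of query $i$.
- $L_i$ is the logarithm of the ratio of the two conditional densities of record $i$, first input over second. Densities are taken with respect to Lebesgue measure plus a unit mass at $\perp$.

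Pad the run to $Kk$ rounds with $w_i=p_i=d_i=L_i=0$. The *privacy loss* $L=\sum_iL_i$ is then the log-likelihood ratio of the whole sequence. All probabilities and expectations below refer to the first input.

**Lemma 3.4.** For every $i$, we have $L_i\le2\alpha'w_i(d_i+p_i)$.

*Proof.* Write $\beta=\alpha'w_i\le1$, $p=p_i$ and $q=q_i$. Changing one row moves $f_i(D)$ by at most $1/|D|$. It moves $r_i$ by at most $1/(\epsilon|D|)$, because $e^{-|x|/\epsilon}$ is $(1/\epsilon)$-Lipschitz.

The two densities of $f_i(D)+Z_i$ are therefore within a factor $e^\beta$ of each other. Since $t_i$ is independent of the data, both $p/q$ and $(1-p)/(1-q)$ lie in $[e^{-\beta/2},e^{\beta/2}]$. So a hard query has $L_i\le3\beta/2$. For an easy query,
$$
e^{L_i}=\frac{1-p}{1-q}=1-p+q\cdot\frac{1-p}{1-q}\le1-p+e^{\beta}p\le e^{2\beta p},\tag{3.1}
$$
where the last step uses $e^\beta-1\le2\beta$. □

*Proof of privacy in Theorem 3.1.* Let $B=\lceil20m\log|X|\rceil$. Then $20m\ln|X|\le B\le30m\ln|X|$, so $e^{-B}\le\tau$ and $\alpha'B\le\alpha/24$.

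The mechanism allows at most $jB$ hard queries in the first $j$ phases. The $s$th hard query thus occurs in phase $\lceil s/B\rceil$ or later, and in every run
$$
W:=\sum_iw_id_i\le\sum_{s=1}^{KB}\frac1{\lceil s/B\rceil}=BH_K.\tag{3.2}
$$

Next let $V=\sum_iw_i(p_i/2-d_i)$. Since $1-e^{-w}\ge w/2$ on $[0,1]$,
$$
\mathbb E\big[e^{-w_id_i}\mid\text{first }i-1\text{ records}\big]=1-p_i(1-e^{-w_i})\le e^{-w_ip_i/2}.
$$
Taking conditional expectations one round at a time gives $\mathbb E[e^V]\le1$. By Markov's inequality, $\Pr[V>B]\le e^{-B}\le\tau$.

When $V\le B$, Lemma 3.4 and (3.2) give
$$
L\le2\alpha'(3W+2V)\le10\alpha'BH_K\le H_K\alpha/2.\tag{3.3}
$$
Hence every event $E$ satisfies
$$P(E)\le P(E\cap\{L\le H_K\alpha\})+\tau\le e^{H_K\alpha}Q(E)+\tau.\qquad\square$$

## 4 Sequential Composition of the Median Mechanism

### 4.1 Mechanism

The median mechanism is Algorithm 1 with $K=1$, with the bits $d_i$ released and no check on the batch size. For a parameter $c\ge1$ with $c\alpha<2k$, sequential composition starts a new median mechanism in phase $j$, on all the data so far, with privacy parameter $c\alpha/j$.

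**Corollary 4.1.** Give $m,\alpha',n_{\min},\tau$ and $\delta$ their values for $K=1$. Suppose $\epsilon\le9/10$ and $c\alpha'\le1$, and let every batch have at least $n\ge n_{\min}$ rows. For any number $K$ of phases, sequential composition is $(cH_K\alpha,\tau)$-differentially private and $(\epsilon,K\delta')$-useful, where $\delta'=k\exp(-\epsilon n\alpha'/400)$.

These are the guarantees of Theorem 4.1 of [Kim17], without its condition $K\le c(2k/\alpha)^{c-1}$.

### 4.2 Utility and Privacy Analysis

*Proof.* Beyond the rule for answering a single query, Section 3.3 used three facts: the records determine the state, phase $j$ uses the parameter $\alpha'/j$, and the first $j$ phases contain at most $jB$ hard queries. All three hold here with $c\alpha$ in place of $\alpha$, which proves privacy.

In phase $j$ we have $|D|\cdot c\alpha'/j\ge n\alpha'$. By Section 3.2, that phase fails with probability at most $\min\{1,2\delta\}\le\sqrt{2\delta}\le\delta'$. A union bound over the phases proves utility. □

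## 5 The Range of Parameters

Nothing above depends on this section, which concerns only extreme parameter values.

### 5.1 Counterexamples

**Proposition 5.1.** For any constants $c_\tau,c_\delta>0$, Theorem 5.1 of [Kim17] fails in each of the following cases:

- (a) $\epsilon$ may be arbitrarily close to $1$;
- (b) $\alpha$ may be any number in $(0,2k)$;
- (c) $n$ denotes the batch size and $K$ is unrestricted.

*Proof.* Let $X=\{0,1\}$ and let every query be $f(x)=x$.

(a) Take $K=1$, $k=2$, and $\epsilon$ so close to $1$ that $m=1$. Use a batch of at least $n_{\min}$ rows, half of them ones, and let $\alpha\to0$. Then $\delta_0\to0$ under either reading, and the first query has small noise with probability tending to $1$. In that case it is hard, because $r_1=e^{-1/(2\epsilon)}<0.61$. Its answer, which is near $1/2$, deletes both candidates, and the second query cannot be answered.

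(b) Take $K=1$, $\epsilon=1/4$ and $\alpha=\sqrt k$, and let $k\to\infty$. Then $\alpha'=\Theta(\sqrt k/\ln k)$, so eventually $n_{\min}\le1$, and $\delta\to0$ for $n=1$. Let $E$ be the event that all $k$ queries receive answers of at most $1/4$.

Section 3.2 did not use $\alpha'\le1$, so $P(E)\to1$ on the one-row database $(0)$. On the database $(1)$, each answer is at least $3/4$ with conditional probability at least $1/2$, by Lemma 3.2. Thus $Q(E)\le2^{-k}$, and $e^\alpha Q(E)+\tau_0\to0$.

(c) Take $k=2$, $\epsilon=1/4$, $\alpha=1$, and batches of $n$ zeros. At least half of the initial candidates answer $1/2$ or more, so $r_1\le(1+e^{-2})/2<3/4$. The first query is then hard with probability at least $1/2$. Its error therefore exceeds $\epsilon$ with probability at least
$$\tfrac12e^{-\epsilon n\alpha'}=\tfrac12e^{-\Theta(n/\ln(2K))}.$$
For a large fixed $K$ and $n\to\infty$, this exceeds $2K\delta_0=4Ke^{-\Theta(c_\delta n)}$. □

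### 5.2 Very Large Privacy Parameters

The privacy proof in [RR10, Kim17] also bounds $\alpha$, tacitly: its step $2/(\epsilon n)\le\gamma/2$ says that $\alpha'\le\ln(2k/\alpha)$. For completeness we cover the rest of that range, which involves only $\alpha>7\cdot10^6$. This is the only place where we use the geometric distribution of the thresholds.

**Proposition 5.2.** Theorem 3.1 also holds when $1<\alpha'\le u$, where $u=\ln(2k/\alpha)$. So does Corollary 4.1, with $c\alpha$ and $c\alpha'$ in place of $\alpha$ and $\alpha'$ in this condition.

*Proof.* Only (3.1) used $\beta\le1$. Consider an easy query in a phase with $\beta=\alpha'/j>1$. It suffices to show that $L_i\le2\beta p+\alpha/(2jk)$, because the extra terms add at most $H_K\alpha/2$ to (3.3). If $p\ge1/4$, this follows from $L_i\le\beta/2$. So assume $p<1/4$.

Let $\eta$ be the probability of the highest threshold. Changing a row moves $r_i$ by at most $\gamma_j$, and every other threshold is twice as likely as the next one up. Hence $q\le2p+\eta$.

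Since $\beta>1$, we have $j<u$ and $\alpha/j>2e^8$, so $\ln k\ge u+\ln j+8$. Together with $|D|\ge jn_{\min}$, this gives
$$\frac{3\ln2}{20\gamma_j}\ge\frac{9u\ln k}{8(u+\ln j)}\ge\frac{9u}8+\frac92\ge u+\ln(8j).$$
Thus $\eta\le2^{1-3/(20\gamma_j)}\le e^{-u}/(4j)=\alpha/(8jk)$, and in particular $\eta<1/8$. Finally,
$$L_i\le\frac{p+\eta}{1-2p-\eta}\le2p+4\eta\le2\beta p+\frac{\alpha}{2jk}.\qquad\square$$

## 6 Conclusion

The privacy of the memory mechanism follows from charging each query for its probability of being hard. The weighted sum of these probabilities is controlled by the weighted number of hard queries, and the mechanism's own cutoff bounds that number by a harmonic sum. The same accounting covers sequential composition.

For $\alpha'\le1$, the proof uses only that the thresholds lie in $[3/4,9/10]$ and are drawn afresh, independently of the data. A fixed threshold would therefore serve equally well, as it does in [HR10]. We have not addressed Kim's conjecture that memory improves utility when the data and the queries change slowly.
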